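# Neyman's conservativeness beyond the central limit theorem: convex statistics in randomized experiments with many treatment levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neyman's variance formula says that analyzing a completely randomized experiment as independent sampling overstates the variance. The usual route from this formula to valid inference is a Normal approximation. With $H$ contrasts and $N$ units, that approximation can fail for convex statistics once $H\gg\sqrt N$. We show that conservativeness does not need it. Assume that the standardized potential outcomes are bounded. First, for every design, the estimation error plus an independent Normal vector with Neyman's heterogeneity covariance matches the error under independent sampling. Over convex Lipschitz functions the discrepancy is $O(\sqrt{(H/N)\log(eN/H)})$, which is optimal up to the logarithm. Second, if the largest leverage tends to zero, every convex acceptance region of level $\alpha<1/2$ under independent sampling has, after a vanishing enlargement, asymptotic level at most $\alpha$ under complete randomization. In factorial designs with comparable group sizes and variances, this requires only $H=o(N)$. Without the leverage condition, $H=o(N)$ gives level $2\alpha$, and the factor two is sharp. The main tool is a dimension-free, approximate Ehrhard inequality for sums of small independent vectors.

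## 1. Motivation: design-based inference without asymptotic Normality

### 1.1. Existing results

Consider $N\ge2$ units and $Q$ treatment arms. Unit $i$ has fixed potential outcomes $Y_i(1),\dots,Y_i(Q)$. Complete randomization places $N_q\ge1$ units in arm $q$, with all such assignments equally likely. Let $\bar Y$ and $S$ be the mean vector and covariance matrix of the potential outcomes, both with divisor $N$. The target is $\gamma=F^\top\bar Y$. Its moment estimator is $\hat\gamma=F^\top\hat Y$, where $\hat Y$ collects the observed arm means. We assume throughout that $S(q,q)>0$ for all $q$ and that $F\in\mathbb R^{Q\times H}$ has full column rank.

Under *independent sampling*, arm $q$ instead receives $N_q$ draws with replacement from $\{Y_i(q)\}_{i\le N}$, independently across arms. Write $\hat\gamma^*$ for the resulting estimator. Its law depends only on the marginal distributions of the potential outcomes. The law of $\hat\gamma$ also depends on how they are paired within units, which is never observed. The formula of Neyman (1923) links the two:
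$$
\operatorname{Cov}(\hat\gamma)=\frac N{N-1}\Big(V_*-\frac1NF^\top SF\Big),\qquad V_*=\operatorname{Cov}(\hat\gamma^*)=F^\top\operatorname{Diag}\{S(q,q)/N_q\}F. \tag{1}
$$
Ding, Li and Miratrix (2017) interpret (1) as a variance decomposition. For fixed $Q$, the central limit theorem (CLT) of Li and Ding (2017) and the inequality of Anderson (1955) turn it into a coverage guarantee for symmetric convex regions.

Shi and Ding (2022) developed Berry–Esseen bounds (BEBs) that allow $Q$ and $H$ to diverge. In nearly uniform designs with a well-conditioned covariance, their rate is $\sqrt{H/N}$ for one-dimensional projections and $H^{19/4}/\sqrt N$ for quadratic forms. They obtain the latter from a bound over convex sets. For independent sums, such bounds are due to Bentkus (2005) and Fang and Koike (2020), among others. Ling (2026) and Zhilova (2026) recently removed a factor $H^{1/4}$ from bounds of this type.

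### 1.2. Open questions

All these BEBs have a Normal target. Example 1 below shows that no improvement of them can cover general convex statistics when $H\gg\sqrt N$. This range is common. An experiment with 1,000 arms and 30 units per arm has 999 contrasts, whereas $\sqrt N\approx173$. Two questions remain.

**(Q1)** Is (1) the second-moment version of an identity between distributions that survives the failure of the CLT?

**(Q2)** When the CLT fails, is a test calibrated under independent sampling still valid under complete randomization?

The closest comparisons that avoid a CLT have one outcome per unit. Hoeffding (1963) compared sampling with and without replacement in convex order, and Barber (2024) proved tail bounds for weighted exchangeable sums. Han and Niles-Weed (2024) and Liang and Han (2025) bounded divergences between randomly permuted noisy observations and their independent counterparts. These results do not allow heterogeneous effects, and they do not preserve the level of a test.

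### 1.3. Classification of designs based on leverage

Standardize the two estimators and the heterogeneity term:
$$
W=V_*^{-1/2}(\hat\gamma-\gamma),\qquad W^*=V_*^{-1/2}(\hat\gamma^*-\gamma),\qquad \Sigma=N^{-1}V_*^{-1/2}F^\top SFV_*^{-1/2}.
$$
Then $\operatorname{Cov}(W^*)=I$ and $V:=\operatorname{Cov}(W)=\frac N{N-1}(I-\Sigma)$. Our bounds involve three quantities:
$$
\kappa=\max_{i,q}\frac{|Y_i(q)-\bar Y(q)|}{\sqrt{S(q,q)}},\qquad \rho=\frac HN,\qquad h=\max_q\frac{S(q,q)}{N_q^2}\,F(q,\cdot)V_*^{-1}F(q,\cdot)^\top .
$$
The number $h$ is the largest leverage of a single observation, and
$$\rho\le h\le1/\min_qN_q .$$
If all group sizes diverge, then $h\to0$ for every $F$, however many arms there are. In a $2^K$ factorial design with comparable group sizes and variances, any $H$ factorial effects have $h=O(H/N)$, even without replication.

Table 1 summarizes our answers. It assumes bounded $\kappa$ and concerns convex regions of level $\alpha<1/2$ under independent sampling, enlarged by a vanishing amount.

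**Table 1.** Results for general convex statistics.

| Condition | Normal approximation | Asymptotic design-based level |
|---|---|---|
| $hH\to0$ | holds | at most $\alpha$ |
| $h\to0$ | can fail | at most $\alpha$ |
| $H/N\to0$ | can fail | at most $2\alpha$, and this is sharp |
| $H=N$ | can fail | can equal one |

### 1.4. A motivating example

**Example 1 (Failure of Normal calibration).** Take $Q=H$ arms of size $m$ and $F=I$. In each arm, a quarter of the potential outcomes equal one and the rest equal zero. Let $\xi\sim\mathcal N(0,I_H)$, and define
$$\psi(x)=\mathbb E(x+\xi_1-1)_+,\qquad f(w)=H^{-1/2}\sum_q\psi(w_q).$$
The convex statistic $f$ looks for many arms whose means exceed their hypothesized values. Suppose that $\sqrt N\ll H\ll N$. Then $h=1/m\to0$. Nevertheless, the test that compares $f(W)$ with the $1-\alpha$ quantile of $f(\xi)$ rejects the true $\gamma$ with probability tending to one. Appendix B.6 gives the calculation.

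### 1.5. Our contributions

First, we answer (Q1). Theorem 1 shows that adding an independent $\mathcal N(0,\Sigma)$ vector to $W$ reproduces $W^*$ over convex Lipschitz functions, when $\kappa$ is bounded and $H=o(N)$. Theorem 2 approximates $W$ itself when the leverage is small.

Second, we answer (Q2). Theorem 3, our main result, establishes conservativeness for slightly enlarged convex regions under small leverage. Corollary 1 gives the sharp factor two for general designs with $H=o(N)$. No result restricts the dependence between potential outcomes, and $V$ may be singular.

Third, we apply these results to the Fisher randomization test. With small leverage and a vanishing tolerance, it is asymptotically valid at levels below $1/2$ under equality of marginal distributions, for every convex Lipschitz statistic of the contrasts.

Fourth, we prove an approximate form of the Gaussian inequality of Ehrhard (1983) for sums of small independent vectors. It has no dependence on the dimension, so it applies to sums that are far from Normal.

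### 1.6. Notation

The letters $C$ and $c$ denote positive universal constants. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_{\rm F}$ for the Frobenius norm, $\|X\|_2=(\mathbb E|X|^2)^{1/2}$, and $M^+$ for the pseudoinverse. The vector $\xi$ is standard Normal. Let $A^\varepsilon=\{x:\operatorname{dist}(x,A)\le\varepsilon\}$, and define
$$
d_{\rm cx}(X,X')=\sup\{|\mathbb Ef(X)-\mathbb Ef(X')|: f\text{ convex and 1-Lipschitz}\}.
$$
This distance does not increase if we add the same independent vector to both arguments, or apply the same linear contraction. By mollification, it suffices to consider smooth $f$ with bounded derivatives.

For convex 1-Lipschitz $f$, the functions $(f-t)_+$ and $(f-t-\varepsilon)_+$ are again convex and 1-Lipschitz. Taking their difference gives
$$
\mathbb P\{f(X)\ge t+\varepsilon\}\le\mathbb P\{f(X')>t\}+2d_{\rm cx}(X,X')/\varepsilon. \tag{2}
$$
In particular, for convex $A$,
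$$
\mathbb P(X'\in A)\le\mathbb P(X\in A^\varepsilon)+2d_{\rm cx}(X,X')/\varepsilon. \tag{3}
$$

## 2. BEBs for the moment estimator with a non-Normal target

### 2.1. Neyman's formula in distribution

**Theorem 1 (BEB for general designs).** Assume complete randomization, and let $\zeta\sim\mathcal N(0,\Sigma)$ be independent of $W$. Then
$$
d_{\rm cx}(W+\zeta,\;W^*)\le C\kappa\sqrt{\rho\log(e/\rho)}.
$$

The proof is in Appendix B.1. It reveals the units in random order and couples each outcome with an independent draw. The two estimators need not be close in norm under this coupling. Convexity requires only that their conditional means agree, and these differ by a nearly Normal drift that is independent of the assignment.

### 2.2. Understanding Theorem 1

Theorem 1 places no condition on the group sizes or the leverage. Neither $W$ nor $W^*$ needs to be close to Normal, even when $H=1$. We will also see that $\operatorname{tr}\Sigma\le1$. Thus the heterogeneity term amounts to at most one degree of freedom, whatever the number of contrasts.

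The rate is optimal up to the logarithm for every $H$.

**Example 2 (Lower bound).** Let $N$ be even and $Y_i(q)=y_i$, where half of the $y_i$ equal $1$ and half equal $-1$. Let $\gamma$ consist of the means of $H$ arms with one unit each. Place any remaining units in one further arm. Then $\kappa=1$, both $W$ and $W^*$ lie in $\{-1,1\}^H$, and $\zeta=N^{-1/2}\xi_1(1,\dots,1)^\top$.

Let $f$ be the distance to $[-1,1]^H$, so that $f(W^*)=0$. If $k$ is the number of positive coordinates of $W$, then
$$
\mathbb Ef(W+\zeta)\ge\frac{\mathbb E|\xi_1|}{2\sqrt N}\,\mathbb E\big(\sqrt k+\sqrt{H-k}\big)\ge\sqrt{\frac\rho{2\pi}}.
$$

### 2.3. A BEB for designs with small leverage

**Theorem 2 (BEB for the randomization distribution).** Assume complete randomization. Then

(i) $d_{\rm cx}\{W,\;(I-\Sigma)^{1/2}W^*\}\le C\kappa\{\sqrt h+\sqrt{\rho\log(e/\rho)}\}$;

(ii) $d_{\rm cx}(W,\;V^{1/2}\xi)\le C\kappa\sqrt{hH}$.

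The proof is in Appendix B.2. Suppose that $\kappa$ is bounded and $h=O(H/N)$. Part (ii) gives a Normal approximation for $H=o(\sqrt N)$. Part (i) holds for $H=o(N)$, and identifies the randomization distribution as a linear contraction of the independent-sampling distribution. Up to the logarithm, its rate over all convex Lipschitz functions equals the rate of Shi and Ding (2022) for one-dimensional projections.

## 3. Design-based causal inference

A set $A\subset\mathbb R^H$ defines a test that accepts a hypothesized $\gamma$ when $W\in A$. Convex sets cover tests based on any norm, on one-sided maxima, on sums of the largest effects, and on the distance to a cone of order restrictions.

### 3.1. Designs with small leverage

**Theorem 3 (Conservativeness without a CLT).** Assume complete randomization. There is a universal constant $C$ with the following property. If $\varepsilon\ge Ch^{1/16}$, then every convex set $A$ with $\mathbb P(W^*\in A)>1/2+\varepsilon$ satisfies
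$$
\mathbb P(W\in A^{\kappa\varepsilon})\ge\mathbb P(W^*\in A)-\varepsilon .
$$

The set $A$ need not be symmetric, and the dimension enters only through $h$. For a convex 1-Lipschitz statistic, the enlargement amounts to adding at most $\kappa\varepsilon$ to the critical value. The threshold $1/2$ is needed already for half-lines under a Normal limit.

The proof is in Appendix B.3. By Theorems 1 and 2, it remains to show that adding symmetric noise to $(I-\Sigma)^{1/2}W^*$ cannot raise the probability of a convex set, once that probability exceeds $1/2$. For a Normal vector this follows from Ehrhard's inequality. Theorem A1 supplies the substitute for our non-Normal vector.

**Remark 1 (The Wald region).** Suppose that $\kappa$ is bounded, $H\ge2$ and $h\to0$. Theorem 3.2 of Fang and Koike (2020) gives
$$\sup_t|\mathbb P(|W^*|\le t)-\mathbb P(|\xi|\le t)|=O(h^{1/8}).$$
The density of $|\xi|$ is bounded uniformly in $H$. Applying Theorem 3 to a slightly smaller ball therefore justifies the $\chi^2_H$ critical value for $|W|^2$ at levels $\alpha<1/2$, with no enlargement. This statement treats $V_*$ as known.

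### 3.2. General designs

**Corollary 1 (A factor of two).** Assume complete randomization. For every convex $A$ and every $\varepsilon>0$,
$$
\mathbb P(W\notin A^{\kappa\varepsilon})\le2\,\mathbb P(W^*\notin A)+C\varepsilon^{-1}\sqrt{\rho\log(e/\rho)}.
$$

The next two examples show that the factor cannot be reduced and that the dimension must be restricted.

**Example 3 (The factor two is sharp).** Fix $\alpha<1/2$ and $b\in(0,1)$. Take two arms with $N_1=1$ and $N_2=N-1$, and let $F=(1,b\sqrt N)^\top$. The $Y_i(1)$ are binary with mean tending to $2\alpha$, and the $Y_i(2)$ are balanced signs. Then $\hat\gamma$ converges in distribution to a Bernoulli$(2\alpha)$ variable, and $\hat\gamma^*$ converges to that variable plus an independent $b\xi_1$.

Consider the region $(-\infty,1-b^2]$ for the estimator. Its limiting rejection probability under independent sampling tends to $\alpha$ as $b\to0$. Under complete randomization the limit is $2\alpha$, after any vanishing enlargement.

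**Example 4 (No factor works when $H=N$).** Take Example 2 with $H=N$. Let $f(w)=N^{-1/2}\max_s\langle s,w\rangle$, where $s$ ranges over sign vectors with sum zero. This function is convex and 1-Lipschitz. On $\{-1,1\}^N$ it equals $\sqrt N-N^{-1/2}|\sum_qw_q|$. For $A=\{f\le\sqrt N-b\}$,
$$\mathbb P(W\in A^{b/2})=0,\qquad\mathbb P(W^*\in A)\to\mathbb P(|\xi_1|\ge b).$$
The second limit is close to one for small $b$.

### 3.3. The Fisher randomization test

Theorem 3 uses a critical value from independent sampling. Under the null hypothesis of equal marginal distributions, the Fisher randomization test estimates that value.

Let the columns of $F$ sum to zero, and put
$$T=\{F^\top\operatorname{Diag}(1/N_q)F\}^{-1/2}\hat\gamma .$$
Let $T^\pi$ be the same statistic after a uniform permutation of the observed outcomes. For convex 1-Lipschitz $f$, define
$$
p_\varepsilon=\mathbb P\{f(T^\pi)\ge f(T)-2\varepsilon\mid\text{data}\}.
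$$
This is at least the usual randomization $p$-value, so it is valid in finite samples under the sharp null hypothesis. Compute $h$ with equal variances, so that it depends only on $F$ and the group sizes.

**Theorem 4 (Validity under equal marginal distributions).** Assume complete randomization and potential outcomes in $[0,1]$. Assume that the empirical distribution of $\{Y_i(q)\}_{i\le N}$ is the same for all $q$. If $\varepsilon\ge Ch^{1/16}$ and $\alpha+3\varepsilon<1/2$, then
$$\mathbb P(p_\varepsilon\le\alpha)\le\alpha+5\varepsilon .$$

For binary outcomes, the hypothesis is Neyman's weak null $\bar Y(1)=\dots=\bar Y(Q)$. Ding and Dasgupta (2018) and Wu and Ding (2021) studied randomization tests of weak null hypotheses for fixed $Q$, using the CLT. Theorem 4 allows $H=o(N)$ in nearly uniform factorial designs.

## 4. Discussion

For bounded standardized outcomes and small leverage, calibrating a convex test under complete randomization reduces to calibrating it under independent sampling. The reduction holds whether or not the estimator is approximately Normal.

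Several problems remain. We do not know whether the logarithm in Theorem 1 is needed, and we have not optimized the exponent $1/16$. The enlargement can be dropped when $W^*$ puts vanishing mass near the boundary of the region, as in Remark 1, but we do not prove this for all convex sets. Outside Section 3.3, we do not address how to estimate the quantiles under independent sampling. That problem involves only the marginal distributions of the potential outcomes.

## References

Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* 6.

Barber, R. F. (2024). Hoeffding and Bernstein inequalities for weighted sums of exchangeable random variables. *Electron. Commun. Probab.* 29.

Bentkus, V. (2005). A Lyapunov-type bound in $\mathbb R^d$. *Theory Probab. Appl.* 49.

Borell, C. (2003). The Ehrhard inequality. *C. R. Math. Acad. Sci. Paris* 337.

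Diaconis, P. and Shahshahani, M. (1981). Generating a random permutation with random transpositions. *Z. Wahrsch. Verw. Gebiete* 57.

Ding, P. and Dasgupta, T. (2018). A randomization-based perspective on analysis of variance: a test statistic robust to treatment effect heterogeneity. *Biometrika* 105.

Ding, P., Li, X. and Miratrix, L. W. (2017). Bridging finite and super population causal inference. *J. Causal Inference* 5.

Ehrhard, A. (1983). Symétrisation dans l'espace de Gauss. *Math. Scand.* 53.

Fang, X. and Koike, Y. (2020). Large-dimensional central limit theorem with fourth-moment error bounds on convex sets and balls. arXiv:2009.00339.

Gozlan, N., Roberto, C., Samson, P.-M. and Tetali, P. (2017). Kantorovich duality for general transport costs and applications. *J. Funct. Anal.* 273.

Hájek, J. (1961). Some extensions of the Wald–Wolfowitz–Noether theorem. *Ann. Math. Statist.* 32.

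Han, Y. and Niles-Weed, J. (2024). Approximate independence of permutation mixtures. arXiv:2408.09341.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58.

Ledoux, M., Nourdin, I. and Peccati, G. (2015). Stein's method, logarithmic Sobolev and transport inequalities. *Geom. Funct. Anal.* 25.

Li, X. and Ding, P. (2017). General forms of finite population central limit theorems with applications to causal inference. *J. Amer. Statist. Assoc.* 112.

Liang, Y. and Han, Y. (2025). Sharp mean-field analysis of permutation mixtures and permutation-invariant decisions. arXiv:2509.12584.

Ling, Z. (2026). The multivariate Berry–Esseen theorem with an absolute constant. arXiv:2611.02195.

Marton, K. (1996). A measure concentration inequality for contracting Markov chains. *Geom. Funct. Anal.* 6.

Neyman, J. (1923). On the application of probability theory to agricultural experiments. Translated in *Statist. Sci.* 5 (1990).

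Shao, Q.-M. and Zhang, Z.-S. (2019). Berry–Esseen bounds of normal and nonnormal approximation for unbounded exchangeable pairs. *Ann. Probab.* 47.

Shi, L. and Ding, P. (2022). Berry–Esseen bounds for design-based causal inference with possibly diverging treatment levels and varying group sizes. arXiv:2209.12345.

van Handel, R. (2018). The Borell–Ehrhard game. *Probab. Theory Related Fields* 170.

Wu, J. and Ding, P. (2021). Randomization tests for weak null hypotheses in randomized experiments. *J. Amer. Statist. Assoc.* 116.

Zhilova, M. (2026). Sharp and explicit Berry–Esseen inequalities over convex sets. arXiv:2611.13106.

# Supplementary materials

Appendix A develops three general tools. Appendix B proves the results of the main text.

## A. General results for permutation statistics and independent sums

### A.1. Formulation as a permutation statistic

Create $N$ slots, of which $N_q$ belong to arm $q$, and let $q_j$ be the arm of slot $j$. Complete randomization places unit $U_j$ in slot $j$, where $U$ is a uniform permutation. Define
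$$
y_j(i)=\frac{Y_i(q_j)-\bar Y(q_j)}{\sqrt{S(q_j,q_j)}},\qquad v_j=\frac{\sqrt{S(q_j,q_j)}}{N_{q_j}}V_*^{-1/2}F(q_j,\cdot)^\top,\qquad \tau_i=\frac1N\sum_jv_jy_j(i).
$$
Let $\nu_j$ be the empirical law of $y_j(\cdot)$. It has mean zero, variance one and support in $[-\kappa,\kappa]$. With independent $X_j^*\sim\nu_j$,
$$
W=\sum_jv_jy_j(U_j),\qquad W^*=\sum_jv_jX_j^*,\qquad\sum_jv_jv_j^\top=I,\qquad h=\max_j|v_j|^2 .
$$
The third identity implies
$$\sum_j|v_j|^2=H,\qquad N_{q_j}|v_j|^2\le1,\qquad\Big|\sum_jt_jv_j\Big|^2\le\sum_jt_j^2\quad\text{for all real }t_j .$$
The first two relations give the bounds on $h$ in Section 1.3. The definitions and the third give
$$
\sum_i\tau_i=0,\qquad\Sigma=\sum_i\tau_i\tau_i^\top,\qquad|\tau_i|^2\le\kappa^2/N,\qquad\operatorname{tr}\Sigma\le1. \tag{A1}
$$

For vector-valued $G$, write $\operatorname{Var}G=\mathbb E|G-\mathbb EG|^2$. The calculation behind (1) gives, for arbitrary vector-valued functions $b_j$,
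$$
\operatorname{Var}\sum_jb_j(U_j)\le\frac N{N-1}\sum_j\mathbb E|b_j(U_j)|^2. \tag{A2}
$$
We also use the spectral gap of random transpositions (Diaconis and Shahshahani, 1981). If $G$ is any function of $U$, and $G^{lm}$ is its value after swapping $U_l$ and $U_m$, then
$$
\operatorname{Var}G\le\frac1{4N}\sum_{l,m}\mathbb E|G^{lm}-G|^2. \tag{A3}
$$

### A.2. A coupling with small conditional displacement

The first lemma is a multiscale version of the coupling of Marton (1996). Gozlan et al. (2017) give the general theory of such transport costs.

**Lemma A1.** Let $\nu$ be a law with finite support in $[-\kappa,\kappa]$. Let $\mu$ be a random law on that support, with $\mathbb E\{\mu(B)-\nu(B)\}^2\le\nu(B)/r$ for every interval $B$. Given $\mu$, there is a coupling of $X\sim\mu$ and $X'\sim\nu$ such that
$$
\|\mathbb E(X'-X\mid\mu,X)\|_2+\|\mathbb E(X'-X\mid\mu,X')\|_2\le C\kappa/\sqrt r .
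$$

*Proof.* Fix $\mu$. At level $s$, partition $[-\kappa,\kappa]$ into $2^s$ dyadic cells, and put
$$a_s^2=\sum_B\{\sqrt{\mu(B)}-\sqrt{\nu(B)}\}^2,$$
where the sum is over these cells. Generate the cells of $X$ and $X'$ level by level. While they agree, couple the next two cells maximally. After they disagree, continue independently.

Given the joint history, each new cell of $X$ has its conditional law under $\mu$. Hence the later cells of $X$ carry no further information about the earlier cells of $X'$.

Suppose that $X$ lies in the level-$s$ cell $B$, with parent $B'$. Given $X$, the first disagreement occurs at level $s$ with probability at most
$$\{1-\nu(B\mid B')/\mu(B\mid B')\}_+ .$$
Conditional laws on null parents may be defined arbitrarily. Since $(1-x)_+\le2|1-\sqrt x|$, the $L^2(\mu)$ norm of this bound is at most
$$
2\Big[\sum_B\big\{\sqrt{\mu(B)}-\sqrt{\mu(B')\nu(B\mid B')}\big\}^2\Big]^{1/2}\le2(a_s+a_{s-1}).
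$$
The last step is the triangle inequality through $\sqrt{\nu(B)}=\sqrt{\nu(B')\nu(B\mid B')}$.

A first disagreement at level $s$ implies $|X-X'|\le4\kappa2^{-s}$. Thus $\mathbb E(|X-X'|\mid\mu,X)$ has $L^2(\mu)$ norm at most $C\kappa\sum_s2^{-s}a_s$. By symmetry, the same bound holds given $X'$.

Finally, $(\sqrt a-\sqrt b)^2\le(a-b)^2/b$ gives $\mathbb Ea_s^2\le2^s/r$. Minkowski's inequality completes the proof. ∎

### A.3. A Stein identity for convex functions

The next lemma adapts the monotonicity argument of Shao and Zhang (2019) to convex functions of a vector.

**Lemma A2.** For every smooth convex 1-Lipschitz $f$ and every $a\in\mathbb R^H$,
$$
\big|\mathbb E\{\langle a,W\rangle f(W)\}-\mathbb E\langle Va,\nabla f(W)\rangle\big|\le C\kappa\sqrt h\,|V^{1/2}a| .
$$

*Proof.* Let $D_{jk}$ be the change in $W$ when $U_j$ and $U_k$ are swapped. Then $|D_{jk}|\le4\kappa\sqrt h$ and $\sum_{j,k}D_{jk}=-2NW$. The swap preserves the law of $U$ and maps $(W,D_{jk})$ to $(W+D_{jk},-D_{jk})$. Hence
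$$
\mathbb E\{\langle a,W\rangle f(W)\}=\frac1{4N}\sum_{j,k}\mathbb E\big[\langle a,D_{jk}\rangle\{f(W+D_{jk})-f(W)\}\big]. \tag{A4}
$$
For linear $f$, this gives $\sum_{j,k}\mathbb ED_{jk}D_{jk}^\top=4NV$. Define
$$
G_1=\frac1{4N}\sum_{j,k}\langle a,D_{jk}\rangle D_{jk},\qquad G_2=\frac1{4N}\sum_{j,k}|\langle a,D_{jk}\rangle|D_{jk}.
$$
Then $\mathbb EG_1=Va$ and $\mathbb EG_2=0$.

For $D=D_{jk}$, convexity gives
$$
0\le f(W+D)-f(W)-\langle\nabla f(W),D\rangle\le\langle\nabla f(W+D)-\nabla f(W),D\rangle .
$$
Multiply the right side by $|\langle a,D\rangle|/(4N)$, sum over $j,k$, and take expectations. By the swap symmetry, the result is $-2\mathbb E\langle\nabla f(W),G_2\rangle$. Together with (A4), this bounds the quantity in the lemma by $\mathbb E|G_1-Va|+2\mathbb E|G_2|$.

Let $G$ be $G_1$ or $G_2$. Swapping $U_l$ and $U_m$ changes only the summands with $j$ or $k$ in $\{l,m\}$. These summands have the same law before and after the swap. The Cauchy–Schwarz inequality therefore gives
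$$
\mathbb E|G^{lm}-G|^2\le\frac{C\kappa^2h}N\sum_k\mathbb E\{\langle a,D_{lk}\rangle^2+\langle a,D_{mk}\rangle^2\}.
$$
By (A3), $\operatorname{Var}G\le C\kappa^2h\,a^\top Va$. ∎

### A.4. An Ehrhard-type inequality for independent sums

Let $\Phi$ be the standard Normal distribution function. For Normal $T$ and convex $A$, Ehrhard's inequality implies that $y\mapsto\Phi^{-1}\{\mathbb P(T+y\in A)\}$ is concave. We prove approximate midpoint concavity for sums, and state the consequence that we need. The proof is a discrete control argument, inspired by the Gaussian proofs of Borell (2003) and van Handel (2018).

**Theorem A1.** Let $T=\sum_{t=1}^Nv_tX_t$, where the $X_t$ are independent and their laws $\nu_t$ have finite support in $[-1,1]$. Assume $\sum_tv_tv_t^\top\preceq I$ and $\max_t|v_t|\le\delta$. There is a universal $c>0$ such that, if $0<\varepsilon<1$ and $0<\delta\le c\varepsilon^8$, then
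$$
\frac{\mathbb P(T+y\in A)+\mathbb P(T-y\in A)}2\le\max\Big\{\mathbb P(T\in A^\varepsilon),\frac12\Big\}+3\varepsilon
$$
for every nonempty convex set $A$ and every vector $y$.

*Proof.* Put
$$
R=1+\sqrt{2\log(1/\varepsilon)},\qquad L=4R/\varepsilon,\qquad K=22R^2/\varepsilon,\qquad s=2L\delta .
$$
Then $\Phi(-R)\le\varepsilon$. By taking $c$ small, we can make $Ks=22R^2s/\varepsilon$ smaller than any given universal constant.

**Step 1: Value functions.** The function $g(x)=R-L\operatorname{dist}(x,A)$ is concave. Define
$$g_\pm(x)=\max\{g(x\pm y),-3R\},\qquad g_0(x)=\max\{g(x),-R\}.$$
For $a\in\{+,-,0\}$ and $0\le t\le N$, let
$$
m_t^a(x)=\Phi^{-1}\Big[\mathbb E\,\Phi\Big\{g_a\Big(x+\sum_{j>t}v_jX_j\Big)\Big\}\Big]\in[-3R,R].
$$
For $b\ge0$, the map $p\mapsto\Phi\{\Phi^{-1}(p)+b\}$ is concave. Jensen's inequality then shows that each $m_t^a$ is $L$-Lipschitz.

**Step 2: Three coupled walks.** We construct walks $T_t^a=\sum_{j\le t}v_jX_j^a$ and follow the gap
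$$
\Gamma_t=\tfrac12\{m_t^+(T_t^+)+m_t^-(T_t^-)\}-m_t^0(T_t^0)\le2R .
$$
Our goal is $\Gamma_0\le2\varepsilon$, so assume $\Gamma_0\ge\varepsilon$. Let $\theta$ be the first $t$ with $\Gamma_t<\varepsilon$, or $N$ if there is none.

Fix the history before step $t$. On the support of $\nu_t$, define
$$
m_a=m_{t-1}^a(T_{t-1}^a),\qquad\beta_a(x)=m_t^a(T_{t-1}^a+v_tx)-m_a,\qquad b_a=\beta_a-\int\beta_a\,d\nu_t .
$$
By construction, $\int\Phi(m_a+\beta_a)\,d\nu_t=\Phi(m_a)$. The oscillation of $\beta_a$ is at most $s$. Hence $|\beta_a|\le s$ and $|b_a|\le s$.

Define densities with respect to $\nu_t$ by
$$
p_\pm=1+K(b_\pm-b_0)\mathbf 1\{t\le\theta\},\qquad p_0=(p_++p_-)/2 .
$$
They lie in $[1/2,3/2]$. Draw $X_t^0$ from $p_0$, and couple each $X_t^\pm\sim p_\pm$ maximally to it. Thus $X_t^\pm=X_t^0$ with conditional probability $\min(1,p_\pm/p_0)(X_t^0)$.

Let $\Delta_t=(X_t^++X_t^-)/2-X_t^0$. Then $|\Delta_t|\le2$, its mean given the history is zero, and
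$$
\mathbb P(\Delta_t\ne0\mid\text{history},X_t^0)\le|p_+-p_-|(X_t^0)\le2Ks. \tag{A5}
$$

**Step 3: The stopped gap is a submartingale.** Write $\|\cdot\|$ for the $L^2(\nu_t)$ norm. For $|m|\le3R$ and $|\beta|\le s$,
$$
\frac{\Phi(m+\beta)-\Phi(m)}{\Phi'(m)}=\int_0^\beta e^{-mx-x^2/2}dx=\beta-\frac m2\beta^2+O(R^2s\beta^2).
$$
Integrating gives $\int\beta_a\,d\nu_t=\{m_a/2+O(R^2s)\}\|\beta_a\|^2$. This is $O(Rs\|\beta_a\|)$, so $\|\beta_a\|^2=\{1+O(R^2s^2)\}\|b_a\|^2$. Therefore
$$
\int\beta_a\,d\nu_t=\{m_a/2+O(R^2s)\}\|b_a\|^2. \tag{A6}
$$

For $t\le\theta$, put
$$w=\|b_0\|,\qquad z_t^2=\tfrac12(\|b_+-b_0\|^2+\|b_--b_0\|^2).$$
For $t>\theta$, put $z_t=0$. Using the densities $p_a$ in place of $1$ adds exactly $Kz_t^2$ to the conditional mean of $\Gamma_t-\Gamma_{t-1}$. Moreover, the average of $\big|\|b_\pm\|^2-w^2\big|$ over the two signs is at most $2wz_t+z_t^2$ when $t\le\theta$. By (A6), for such $t$,
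$$
\mathbb E(\Gamma_t-\Gamma_{t-1}\mid\text{history})\ge Kz_t^2+\tfrac12\Gamma_{t-1}w^2-\tfrac32R(2wz_t+z_t^2)-CR^2s(w^2+z_t^2).
$$
Here $\Gamma_{t-1}\ge\varepsilon$, $CR^2s\le\varepsilon/4$, and $3Rwz_t\le\varepsilon w^2/4+9R^2z_t^2/\varepsilon$. The right side is thus at least $Kz_t^2/2$. Summing over $t\le\theta$ gives
$$
\Gamma_0\le\mathbb E\Gamma_\theta\le\varepsilon+\mathbb E(\Gamma_N)_+,\qquad\mathbb E\sum_tK^2z_t^2\le4RK. \tag{A7}
$$

**Step 4: The final gap is small.** Let $u$ be a subgradient of $\operatorname{dist}(\cdot,A)$ at $T_N^0$. It has $|u|\le1$ and depends only on the path $X^0$. We claim that
$$
(\Gamma_N)_+\le L\Big|\sum_t\langle u,v_t\rangle\Delta_t\Big|. \tag{A8}
$$
If either $g_\pm(T_N^\pm)$ equals $-3R$, their average is at most $-R\le g_0(T_N^0)$. Otherwise (A8) follows from the concavity of $g$, since the shifts $\pm y$ cancel.

Let $\bar\Delta_t=\mathbb E(\Delta_t\mid\text{history},X_t^0)$. These are martingale differences. By (A5), $\mathbb E\bar\Delta_t^2\le C\,\mathbb E\|p_+-p_-\|^2\le C\,\mathbb EK^2z_t^2$. Hence (A7) gives
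$$
\mathbb E\Big|\sum_tv_t\bar\Delta_t\Big|\le C\delta\sqrt{RK}. \tag{A9}
$$

It remains to bound $M=\sum_t\langle u,v_t\rangle(\Delta_t-\bar\Delta_t)$. Because $u$ depends on the future, we change measure. Let $\mathbb P'$ be the law obtained by drawing each $X_t^0$ from $\nu_t$, while keeping the conditional law of $(X_t^+,X_t^-)$ given the history and $X_t^0$. By (A7), the relative entropy satisfies
$$
\operatorname{KL}(\mathbb P\,\|\,\mathbb P')=\mathbb E\sum_t\int p_0\log p_0\,d\nu_t\le\mathbb E\sum_t\|p_0-1\|^2\le4RK .
$$

Under $\mathbb P'$, future coordinates of $X^0$ are independent of the history. Conditionally on the whole path $X^0$, the summands of $M$ are therefore martingale differences. They are bounded by $4\delta$. By (A5), their conditional variances sum to at most $8Ks\sum_t\langle u,v_t\rangle^2\le8Ks$. Using $e^x\le1+x+x^2$ for $|x|\le1$, we obtain
$$\mathbb E'e^{\lambda|M|}\le2e^{8\lambda^2Ks}\qquad\text{for }0<\lambda\le1/(4\delta).$$
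Take $\lambda=\sqrt{R/s}=\sqrt{\varepsilon/(8\delta)}$, which lies in this range. The entropy inequality gives
$$
\mathbb E|M|\le\lambda^{-1}\{\operatorname{KL}(\mathbb P\,\|\,\mathbb P')+\log\mathbb E'e^{\lambda|M|}\}\le CRK\sqrt{\delta/\varepsilon}.
$$
Combining this with (A7)–(A9),
$$
\Gamma_0\le\varepsilon+CR^4\varepsilon^{-5/2}\sqrt\delta\le2\varepsilon .
$$
The last step holds for small $c$, because $R^4\sqrt\varepsilon$ is bounded on $(0,1)$.

**Step 5: Conclusion.** Now write $m_a=m_0^a(0)$ and $\bar m=(m_++m_-)/2$. The definitions give
$$\Phi(m_\pm)\ge\mathbb P(T\pm y\in A)-\varepsilon,\qquad\Phi(m_0)\le\mathbb P(T\in A^\varepsilon)+\varepsilon .$$
For $m\ge0$, the function $\Phi(m+x)+\Phi(m-x)$ is nonincreasing in $x\ge0$. Hence
$$
\tfrac12\{\Phi(m_+)+\Phi(m_-)\}\le\max\{\Phi(\bar m),\tfrac12\}.
$$
Step 4 gives $\bar m\le m_0+2\varepsilon$, so $\Phi(\bar m)\le\Phi(m_0)+\varepsilon$. The theorem follows. ∎

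## B. Proofs of the results in the main text

We return to the notation of Appendix A.1.

### B.1. Proof of Theorem 1

Put $\ell=\sqrt{\rho\log(e/\rho)}$.

**Step 1: The coupling.** Let $\omega_1,\dots,\omega_N$ be independent standard exponential variables, independent of $U$. Let $I_r$ be the unit with the $r$th largest $\omega_i$, and let $J_r$ be its slot. Then $I=(I_r)$ and $J=(J_r)$ are independent uniform permutations.

Reveal $J$ first, and then proceed in the order $r=N,N-1,\dots,1$. Let $\mathcal F_r$ be generated by $J$ and $(I_k,X_{J_k}^*)_{k>r}$. Given $\mathcal F_r$, the unit $I_r$ is uniform on the $r$ remaining units. Let $\mu_r$ be the conditional law of $y_{J_r}(I_r)$. Its mean is
$$m_r=r^{-1}\sum_{k\le r}y_{J_r}(I_k).$$

Given $J$, the law $\mu_r$ is the empirical law of a simple random sample of size $r$. Thus Lemma A1 applies to $\mu_r$ and $\nu_{J_r}$. Use its coupling, with fresh randomness, to draw $X_{J_r}^*$ given $y_{J_r}(I_r)$. Then $X_{J_r}^*\sim\nu_{J_r}$ given $\mathcal F_r$. Hence $X^*=(X_j^*)$ has the required product law and is independent of $J$.

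Define
$$
\delta_r=X_{J_r}^*-y_{J_r}(I_r),\qquad\bar\tau_r=\frac1r\sum_{k\le r}\tau_{I_k},\qquad\Lambda=-\sum_{r>H}\bar\tau_r .
$$
Then $W^*-W=\sum_rv_{J_r}\delta_r$, and $\Lambda$ is independent of $W$. By (A1), $\|\bar\tau_r\|_2\le(rN)^{-1/2}$. Therefore
$$
\sum_{r\le H}\|\bar\tau_r\|_2\le2\sqrt\rho. \tag{B1}
$$

**Step 2: Two conditional means.** Let $\mathcal G_1$ be generated by $U$ and $(I_r)_{r>H}$, and let $\mathcal G_2$ be generated by $X^*$. We show that
$$
\|\mathbb E(W^*-W-\Lambda\mid\mathcal G_a)\|_2\le C\kappa\ell,\qquad a=1,2. \tag{B2}
$$

Define
$$\delta_r^{(1)}=\mathbb E(\delta_r\mid\mathcal F_r,I_r),\qquad\delta_r^{(2)}=\mathbb E(\delta_r\mid\mathcal F_r,X_{J_r}^*).$$
The first equals $\mathbb E(\delta_r\mid I,J)$, because the coupling uses fresh randomness. The second equals $\mathbb E(\delta_r\mid\mathcal F_r,X^*)$, because, given $J$, the later coordinates of $X^*$ are independent of everything revealed so far. We may therefore replace $\delta_r$ by $\delta_r^{(a)}$ in (B2). In both cases,
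$$\mathbb E(\delta_r^{(a)}\mid\mathcal F_r)=-m_r,\qquad\mathbb E\{(\delta_r^{(a)})^2\mid J\}\le C\kappa^2/r .$$

Set $r_0=\rho H$, so that $\sum_{r_0<r\le N}1/r\le2\log(e/\rho)$. Decompose
$$
\sum_rv_{J_r}\delta_r^{(a)}-\Lambda=\sum_{r\le r_0}v_{J_r}\delta_r^{(a)}+\sum_{r>r_0}v_{J_r}(\delta_r^{(a)}+m_r)-\sum_{r>r_0}(v_{J_r}m_r-\bar\tau_r)-\sum_{r_0<r\le H}\bar\tau_r .
$$

*First sum.* For $r\le H$, we have $\mathbb P(J_r=j\mid\mathcal G_a)\le1/H$. Put $t_j=\mathbb E(\mathbf 1\{J_r=j\}\delta_r^{(a)}\mid\mathcal G_a)$. The Cauchy–Schwarz inequality gives
$$
|\mathbb E(v_{J_r}\delta_r^{(a)}\mid\mathcal G_a)|^2\le\sum_jt_j^2\le H^{-1}\mathbb E\{(\delta_r^{(a)})^2\mid\mathcal G_a\}.
$$
The first sum thus contributes at most $C\kappa\sum_{r\le r_0}(Hr)^{-1/2}\le C\kappa\sqrt\rho$.

*Second sum.* Its terms are martingale differences in the order of revelation, and $\mathbb E|v_{J_r}|^2=\rho$. Its second moment is at most $C\kappa^2\rho\sum_{r>r_0}1/r\le C\kappa^2\ell^2$.

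*Third sum.* Given $I$, this is a linear permutation statistic in $J$. It is centered, because $\mathbb E(v_{J_r}m_r\mid I)=\bar\tau_r$. By (A2) and $\mathbb E(m_r^2\mid J)\le1/r$, its second moment is at most $2\rho\sum_{r>r_0}1/r\le4\ell^2$.

The fourth sum is bounded by (B1). Since $\kappa\ge1$, this proves (B2).

The vector $W+\Lambda$ is $\mathcal G_1$-measurable. For convex 1-Lipschitz $f$, Jensen's inequality and (B2) give
$$\mathbb Ef(W+\Lambda)\le\mathbb Ef\{\mathbb E(W^*\mid\mathcal G_1)\}+C\kappa\ell\le\mathbb Ef(W^*)+C\kappa\ell .$$
Since $W^*$ is $\mathcal G_2$-measurable, the same argument gives the reverse comparison. Hence
$$
d_{\rm cx}(W+\Lambda,W^*)\le C\kappa\ell. \tag{B3}
$$

**Step 3: The drift is nearly Normal.** Let
$$\Lambda_0=-\sum_{r\ge1}\bar\tau_r=-\sum_kc_k\tau_{I_k},\qquad c_k=\sum_{r=k}^N\frac1r .$$
By (B1), $\|\Lambda-\Lambda_0\|_2\le2\sqrt\rho$.

Following Hájek (1961), we replace the scores $c_k$ by order statistics. The vector $(\omega_{I_k})_k$ is independent of $I$. Its $k$th entry has mean $c_k$ and variance $\sum_{r=k}^Nr^{-2}$. Put
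$$\Lambda_1=-\sum_i\omega_i\tau_i=\sum_i(1-\omega_i)\tau_i .$$
By (A1) and (A2), applied conditionally on the order statistics,
$$
\mathbb E|\Lambda_1-\Lambda_0|^2\le\frac1{N-1}\sum_k\sum_{r=k}^N\frac1{r^2}\le\frac{2\log(eN)}N\le2\ell^2 .
$$
The last step uses that $x\log(e/x)$ increases on $(0,1]$.

We compare $\Lambda_1$ with an independent $\zeta$ through a Stein kernel, as in Ledoux, Nourdin and Peccati (2015). Let $B=\sum_i(\omega_i-1)\tau_i\tau_i^\top$ and $Z_t=\sqrt t\,\Lambda_1+\sqrt{1-t}\,\zeta$. Use the identity $\mathbb E\{(\omega_i-1)\varphi(\omega_i)\}=\mathbb E\{\omega_i\varphi'(\omega_i)\}$ and Gaussian integration by parts. For smooth 1-Lipschitz $f$ with bounded derivatives, they give
$$
\frac d{dt}\mathbb Ef(Z_t)=\frac12\mathbb E\operatorname{tr}\{B\nabla^2f(Z_t)\}=\frac{\mathbb E\langle\nabla f(Z_t),B\Sigma^+\zeta\rangle}{2\sqrt{1-t}} .
$$
By (A1),
$$\mathbb E|B\Sigma^+\zeta|^2=\sum_i|\tau_i|^2\,\tau_i^\top\Sigma^+\tau_i\le\kappa^2\rho .$$
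Integrating over $t$ gives $d_{\rm cx}(\Lambda_1,\zeta)\le\kappa\sqrt\rho$. Thus $d_{\rm cx}(\Lambda,\zeta)\le C\kappa\ell$. Since $\Lambda$ is independent of $W$, the theorem follows from (B3). ∎

### B.2. Proof of Theorem 2

Let $\Theta$ be a symmetric matrix that commutes with $V$, and let $\xi$ be independent of $W$. For smooth convex 1-Lipschitz $f$, define
$$
f_{t,\xi}(w)=f\{\cos(t\Theta)w+\sin(t\Theta)V^{1/2}\xi\},\qquad a=\Theta(V^+)^{1/2}\xi .
$$
Each $f_{t,\xi}$ is convex and 1-Lipschitz. Evaluate $\nabla f$ at $\cos(t\Theta)W+\sin(t\Theta)V^{1/2}\xi$. Then
$$
\begin{aligned}
\frac d{dt}\mathbb Ef_{t,\xi}(W)&=\mathbb E\big\langle\nabla f,\ \Theta\cos(t\Theta)V^{1/2}\xi-\Theta\sin(t\Theta)W\big\rangle\\
&=\mathbb E\big\{\langle Va,\nabla f_{t,\xi}(W)\rangle-\langle a,W\rangle f_{t,\xi}(W)\big\}.
\end{aligned}
$$
The second equality uses Gaussian integration by parts and the fact that $W$ lies in the range of $V$.

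Apply Lemma A2 conditionally on $\xi$, and note that $\mathbb E|V^{1/2}a|\le\|\Theta\|_{\rm F}$. Integrating over $t\in[0,1]$ gives
$$
d_{\rm cx}\{W,\ \cos(\Theta)W+\sin(\Theta)V^{1/2}\xi\}\le C\kappa\sqrt h\,\|\Theta\|_{\rm F}. \tag{B4}
$$

For (ii), take $\Theta=(\pi/2)I$.

For (i), take $\Theta=\arcsin(\Sigma^{1/2})$. By (A1), $\|\Theta\|_{\rm F}\le\pi/2$. The second vector in (B4) is then
$$(I-\Sigma)^{1/2}\{W+\sqrt{N/(N-1)}\,\zeta\},\qquad\zeta=\Sigma^{1/2}\xi .$$
Removing the factor $\sqrt{N/(N-1)}$ costs at most $1/N$. Theorem 1 and the contraction property of $d_{\rm cx}$ complete the proof. ∎

### B.3. Proof of Theorem 3

Put $\eta=\varepsilon/9$. We may assume $\eta<1$. Let $T=(I-\Sigma)^{1/2}W^*$, and take $\zeta$ independent of $T$. For a large enough constant $C$, we have $\sqrt h\le c\eta^8$, with $c$ from Theorem A1. Since $\rho\le h$, Theorems 1 and 2 also give
$$
d_{\rm cx}(W,T)\le\kappa\eta^2,\qquad d_{\rm cx}(T+\zeta,W^*)\le2\kappa\eta^2 .
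$$

Theorem A1 applies to $T/\kappa$ with $\delta=\sqrt h$. Apply it with $y=\zeta/\kappa$, and average over the symmetric law of $\zeta$. Using (3) in the first and last lines,
$$
\begin{aligned}
\mathbb P(W^*\in A)&\le\mathbb P(T+\zeta\in A^{\kappa\eta})+4\eta\\
&\le\max\{\mathbb P(T\in A^{2\kappa\eta}),\tfrac12\}+7\eta\\
&\le\max\{\mathbb P(W\in A^{3\kappa\eta}),\tfrac12\}+9\eta .
\end{aligned}
$$
The left side exceeds $1/2+9\eta$, so the last maximum equals its first argument. Since $3\eta\le\varepsilon$, the theorem follows. ∎

### B.4. Proof of Corollary 1

The set $A^{\kappa\varepsilon}$ is convex. If $W$ lies outside it, then so does at least one of $W+\zeta$ and $W-\zeta$. These two vectors have the same law, so
$$\mathbb P(W\notin A^{\kappa\varepsilon})\le2\,\mathbb P(W+\zeta\notin A^{\kappa\varepsilon}).$$
Now apply (3) and Theorem 1. ∎

### B.5. Proof of Theorem 4

Let $\nu$ be the common marginal law and $\sigma^2$ its variance. Then $\gamma=0$, $T=\sigma W$ and $\sigma\kappa\le1$. Because the columns of $F$ sum to zero, $\sum_jv_j=0$. Let $T^*=\sigma W^*$. Let $\hat\nu$ be the pooled empirical law of the observed outcomes, and let $T^{\rm b}$ be the statistic computed from $N$ independent draws from $\hat\nu$.

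Condition on the data. The law of $T^\pi$ is the randomization distribution of a population that satisfies the sharp null hypothesis and has marginal law $\hat\nu$. Its heterogeneity term is zero. Theorem 1, rescaled by the standard deviation of $\hat\nu$, gives
$$d_{\rm cx}(T^\pi,T^{\rm b})\le C\sqrt{\rho\log(e/\rho)}.$$
If $\hat\nu$ is a point mass, both statistics vanish and the bound is trivial.

By (A2), $\mathbb E\{\hat\nu(B)-\nu(B)\}^2\le\nu(B)/(N-1)$ for every interval $B$. Couple the draws in $T^{\rm b}$ and $T^*$ by Lemma A1, independently across slots. Given the data and either set of draws, the conditional mean of $T^*-T^{\rm b}$ has the form $\sum_jv_je_j$. Here the $e_j$ are independent and identically distributed given the data, and $\mathbb Ee_j^2\le C/N$. Their common mean cancels because $\sum_jv_j=0$. Hence $\mathbb E|\sum_jv_je_j|^2\le C\rho$.

Let $d$ be the distance $d_{\rm cx}$ between the conditional law of $T^\pi$ and the law of $T^*$. Jensen's inequality in both directions, as in (B3), now gives
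$$\mathbb Ed\le C\sqrt{\rho\log(e/\rho)}\le\varepsilon^3,$$
provided the constant in the theorem is large enough. Thus $\mathbb P(d>\varepsilon^2/2)\le2\varepsilon$.

Choose $t$ such that
$$\mathbb P\{f(T^*)>t\}\le\alpha+2\varepsilon\le\mathbb P\{f(T^*)\ge t\}.$$
Theorem 3, applied to $\{w:f(\sigma w)\le t\}$, gives $\mathbb P\{f(T)>t+\varepsilon\}\le\alpha+3\varepsilon$. If $f(T)\le t+\varepsilon$ and $d\le\varepsilon^2/2$, then (2) gives
$$
p_\varepsilon\ge\mathbb P\{f(T^\pi)>t-\varepsilon\mid\text{data}\}\ge\mathbb P\{f(T^*)\ge t\}-\varepsilon>\alpha .
$$
Therefore $\mathbb P(p_\varepsilon\le\alpha)\le\alpha+5\varepsilon$. ∎

### B.6. Proof of the statement in Example 1

The function $\psi$ is convex and 1-Lipschitz, and its derivatives of all positive orders are bounded. Since $\psi''(x)=\Phi'(x-1)$, we have $\mathbb E\psi'''(\xi_1)>0$. Each $W_q^*$ is a normalized sum of $m$ independent bounded variables with third moment $2/\sqrt3$. Lindeberg's replacement argument, with a third-order Taylor expansion, gives
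$$
\mathbb E\psi(W_q^*)-\mathbb E\psi(\xi_1)=\frac{\mathbb E\psi'''(\xi_1)+o(1)}{3\sqrt{3m}} .
$$
Hence $\mathbb Ef(W^*)-\mathbb Ef(\xi)$ is positive and of order $\sqrt{H/m}=H/\sqrt N\to\infty$.

Both $f(W^*)$ and $f(\xi)$ have variance at most one, because their arguments have independent coordinates with unit variance. By Theorem 1 and (2), $f(W+\zeta)-\mathbb Ef(\xi)\to\infty$ in probability. The same holds for $f(W)$, since $\mathbb E|\zeta|\le1$. The Normal critical value is $\mathbb Ef(\xi)+O(1)$, so the rejection probability tends to one. ∎
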